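# Critical Exponents of Fourier Neural Operators via Truncated Autoconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field and effective-field theories predict that a critically initialized Fourier Neural Operator (FNO) preserves gradients at every depth, as a fully connected network does. We show that spectral truncation breaks this prediction and places FNOs in a different universality class, whose exponents we determine. On the critical line of any smooth sigmoidal activation, the squared Jacobian norm at depth $L$ is asymptotic to a constant times $L^{-\theta}$, with $\theta=2(1-\Lambda)/(2-\Lambda)$. Here $\Lambda$ comes from the unique positive even probability vector solving $\psi*\psi=\Lambda\psi$ on the box of retained frequencies. The same $\psi$ is the limiting spectrum of the perturbations and of the nonconstant part of the features. The exponent is independent of the activation, the pointwise path, the residual strength and the generic input. It does not vanish as the cutoff grows: it always lies in $[0.292,0.334]$, $[0.477,0.530]$ and $[0.602,0.656]$ in dimensions one, two and three. No finite set of retained frequencies gives an exponent below $1-1/\sqrt2$. For purely spectral layers, the law holds at finite width $n$ throughout $1\ll L\ll n$, and He-initialized ReLU networks also lose their gradients polynomially. Finally, we give an explicit initialization schedule that removes the decay for smooth activations.

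## 1 Introduction

### 1.1 Fourier Neural Operator

An FNO (Li et al., 2021) alternates a pointwise activation with a Fourier multiplier supported on finitely many frequencies. At infinite width its layers are Gaussian fields (de Souza et al., 2025). Two works study how to initialize it.

Koshizuka et al. (2024) linearize the covariance recursion at its spatially constant fixed point. They find the edge of chaos of a fully connected network (FCN), and conclude that truncation does not affect backpropagation there. Kim (2025), our starting point, develops an effective field theory in frequency space. In that theory the activation couples frequencies through convolution powers of the spectrum, and criticality is expressed by parallel and perpendicular susceptibilities.

Neither work follows the frequency coupling through many layers. At criticality this coupling is the leading effect, because every retained nonzero frequency is marginal.

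### 1.2 Universality Classes for Neural Networks

At the edge of chaos (Poole et al., 2016; Schoenholz et al., 2017), exponential behavior in depth gives way to power laws, whose exponents define universality classes (Roberts et al., 2022; Hanin, 2024). In FCNs, correlations approach one at rate $l^{-1}$ for smooth activations and $l^{-2}$ for ReLU (Hayou et al., 2019). The squared Jacobian norm behaves like $l^{-\theta}$, with $\theta=0$ for ReLU and for tanh with biases, and $\theta=1$ for tanh without biases (see Roberts et al., 2022; Doshi et al., 2023).

For convolutional networks, Xiao et al. (2018) find the mean-field critical point of the FCN. Tamai et al. (2023) give evidence for directed-percolation exponents at finite channel number. The exponents found here have a different origin and are already present at infinite width.

### 1.3 Contributions

We reduce the critical behavior of an FNO to a nonlinear eigenvalue problem on the retained frequencies. We prove uniqueness and cutoff-independent bounds for this problem (Theorem 1), and show that it determines the deep spectrum and the Jacobian exponent (Theorem 2). For scale-invariant activations we prove polynomial decay on every band, but obtain the exact exponent only on the smallest one (Theorem 3). We then pass to finite width (Theorem 4) and derive a calibration that restores gradients of order one (Corollary 1).

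## 2 Preliminaries

We work on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with its normalized measure. Fourier coefficients are written $\hat f(k)$, and $\check a(x)=\sum_ka(k)e^{ik\cdot x}$. For sequences, $|a|$ is the $\ell^1$ norm and $\|a\|$ is the $\ell^2$ norm. Vectors on subsets of $\mathbb Z^d$ are extended by zero.

A *band* is a finite set $B\subset\mathbb Z^d$ with $0\in B=-B$, and $B^\circ=B\setminus\{0\}$. The usual band is a *box* $\prod_{i=1}^d\{-N_i,\dots,N_i\}$, with all $N_i\ge1$.

### 2.1 Neural Operator

**Definition 1.** For a fixed input $u\in L^2(\mathbb T^d;\mathbb R^{n_0})$, the pre-activations $Z^{(l)}:\mathbb T^d\to\mathbb R^n$ are

$$
Z^{(1)}=\mathcal R^{(1)}u+b^{(1)},\qquad 
Z^{(l+1)}=\big(\mathcal R^{(l+1)}+W^{(l+1)}\big)\sigma(Z^{(l)})+b^{(l+1)}+\sqrt\gamma\,Z^{(l)},\tag{1}
$$

where $\widehat{\mathcal Rf}(k)=1_B(k)R(k)\hat f(k)$ and $0\le\gamma<1$. The network is *plain* if $W=0$ and $\gamma=0$.

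For centered jointly Gaussian $U,U'$ with variance $q$ and covariance $s$, put

$$
\Phi_j(q,s)=\mathbb E[\sigma^{(j)}(U)\sigma^{(j)}(U')],\qquad g_j(q)=\Phi_j(q,q).
$$

Each $\Phi_j(q,\cdot)$ is a power series with nonnegative coefficients, convergent on $[-q,q]$, and $\partial_s\Phi_j=\Phi_{j+1}$ (Daniely et al., 2016).

**Modeling assumptions and scope.**

**(A1) Gaussian initialization.** The parameters are centered Gaussian and independent, except that $R(-k)=\overline{R(k)}$. The entries of $R(k)$ are circular complex for $k\ne0$. The entries of $R(k)$, $W$ and $b$ have variances $C_R/n$, $C_W/n$ and $C_b$, with $n_0$ in place of $n$ in the first layer. We take $C_R>0$ and write $C=C_R+C_W$.

**(A2) Generic input.** The frequencies $k\in B$ with $\hat u(k)\ne0$ generate $\mathbb Z^d$. Equivalently, the retained part of $u$ has no nonzero period in $\mathbb T^d$.

**(A3) Smooth activation.** The function $\sigma$ is smooth and not affine, and each derivative of order at least one is bounded.

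**(A4) Criticality.** We have $C_b>0$, and $V(q)=\gamma q+Cg_0(q)+C_b$ has a fixed point $q_*$ with

$$
\chi_\perp:=\gamma+Cg_1(q_*)=1,\qquad \chi_\parallel:=V'(q_*)\in(-1,1).
$$

We write $\beta=Cg_2(q_*)>0$.

Call $\sigma$ *sigmoidal* if it is odd, nondecreasing, and concave on $[0,\infty)$, as are tanh and erf. For such $\sigma$, every $q_*>0$ gives a point of the usual critical line:

$$
C=(1-\gamma)/g_1(q_*),\qquad C_b=C\big(q_*g_1(q_*)-g_0(q_*)\big).
$$

**Outside the present scope.** We study initialization only. The lift in (1) is a Fourier layer, which makes the infinite-width fields stationary. Critical points with $q_*=0$ are not treated.

### 2.2 Running of Couplings

Perturb $Z^{(1)}$ in a direction $Y^{(1)}$ whose channels are standard Gaussian functions with frequencies in $B$, independent of each other and of the network. Let $Y^{(l)}$ be the resulting directional derivative of $Z^{(l)}$.

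At infinite width, a channel of $Z^{(l)}$ has spectrum $K_l(k)=\mathbb E|\hat Z^{(l)}_i(k)|^2$, covariance $\Sigma_l=\check K_l$, and variance $q_l=|K_l|$. A channel of $Y^{(l)}$ has spectrum $D_l$. They evolve by

$$
K_{l+1}=\gamma K_l+(C_W+C_R1_B)\,\widehat{\Phi_0(q_l,\Sigma_l)}+C_b\delta_0,\tag{2}
$$

$$
D_{l+1}=\gamma D_l+(C_W+C_R1_B)\,\big(\widehat{\Phi_1(q_l,\Sigma_l)}*D_l\big),\tag{3}
$$

starting from $K_1(k)=C_R1_B(k)\|\hat u(k)\|^2/n_0+C_b\delta_0(k)$ and $D_1=1_B$.

We take (2)–(3) as the infinite-width theory. Appendix D derives them from the finite plain network. In that case (2) is the map of Koshizuka et al. (2024). Its nonlinear terms survive at infinite width, unlike those in Theorem 1 of Kim (2025), which we do not use.

Our main observable is the accumulated perpendicular susceptibility

$$
J_l=|D_l|.
$$

It is the squared Hilbert–Schmidt norm, per channel, of $\partial Z^{(l)}/\partial Z^{(1)}$ on band-limited perturbations. Since this norm is invariant under taking adjoints, it also measures backpropagated gradients.

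Without truncation, (2)–(3) give $q_{l+1}=V(q_l)$ and $J_{l+1}=(\gamma+Cg_1(q_l))J_l$. Convergence of $q_l$ to $q_*$ is then geometric, so $J_l$ has a positive limit.

## 3 Effective Theory at the Critical Point

To motivate the next definition, let $p_l=K_l1_{B^\circ}$. To second order, (2) reads

$$
p_{l+1}-p_l\approx\beta\big(\tfrac12p_l*p_l-|p_l|\,p_l\big)\quad\text{on }B^\circ.
$$

A self-similar solution needs $p*p$ to be proportional to $p$ on $B^\circ$. Adding a multiple of $\delta_0$ to $p$ preserves this property, and the right multiple extends it to all of $B$.

**Definition 2.** A *profile* is an even probability vector $\psi\ne\delta_0$ on $B$ such that

$$
(\psi*\psi)(k)=\Lambda\,\psi(k)\qquad\text{for all }k\in B.\tag{4}
$$

Its *exponent* is

$$
\theta=\frac{2(1-\Lambda)}{2-\Lambda}.\tag{5}
$$

Let $T_\psi=(\psi(k-j))_{k,j\in B}$. The profile is *stable* if the principal submatrix of $T_\psi$ indexed by $B\setminus\operatorname{supp}\psi$ has no eigenvalue larger than $\Lambda/2$. In particular, every positive profile is stable.

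The number $\Lambda$ is the probability that two independent frequencies drawn from $\psi$ have a sum that survives truncation.

**Theorem 1.**

1. *Every profile on every band satisfies $0<\Lambda\le2\sqrt2-2$, and hence $1-1/\sqrt2\le\theta<1$. If it is stable, $\Lambda$ is the largest eigenvalue of $T_\psi$.*
2. *A box has exactly one stable profile. This profile is positive, and it is a product $\psi=\bigotimes_i\psi_{N_i}$ of one-dimensional profiles, with $\Lambda=\prod_i\Lambda_{N_i}$. For every $N\ge1$,*
$$\tfrac45<\Lambda_N\le2\sqrt2-2.$$
3. *For this profile, the eigenvalues of $T_\psi$ on $\psi^\perp$ are at most $\Lambda/2$. On the even vectors in $\psi^\perp$ they are strictly smaller.*

The proof is in Appendix A. Uniqueness uses a coupling from Efron's monotonicity theorem (Efron, 1965) to contract the Lipschitz norm of a log-ratio. That contraction strategy was used by Calvez et al. (2025) for Fisher's infinitesimal model, with strictness supplied by strong convexity. Here strictness comes from evenness.

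## 4 Results: Three Representative Cases

### 4.1 Smooth Activations

**Theorem 2.** *Assume (A1)–(A4). Suppose that $\sigma$ is sigmoidal or, more generally, that $K_l\to q_*\delta_0$ in $\ell^1$.*

1. *On any band there is a stable profile $\psi$ such that*
$$
l\,K_l(k)\to\frac{2\,\psi(k)}{\beta(2-\Lambda)}\quad(k\in B^\circ),\qquad J_l=l^{-\theta+o(1)}.
$$
*In particular, $J_l\le l^{-(1-1/\sqrt2)+o(1)}$ for every choice of retained frequencies.*
2. *On a box, $\psi$ is the profile of Theorem 1(2), and there is $A\in(0,\infty)$ such that*
$$
l^\theta D_l\to A\psi\quad\text{in }\ell^1,\qquad J_l\sim A\,l^{-\theta}.
$$

The proof is in Appendix B. On a box, $\psi$ and $\theta$ depend on the box alone. The bounds on $\theta$ are uniform in the cutoff, while the untruncated exponent is zero. The limits of infinite depth and infinite cutoff therefore give different exponents in the two orders. An arbitrarily weak spectral branch added to a critical pointwise network, with $C$ held fixed, already produces the full exponent.

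**Remark (the earlier criteria).** The gradient calculation of Koshizuka et al. (2024) is exact at the fixed point $q_*\delta_0$. A generic input approaches that point only at rate $1/l$, and the resulting corrections are not summable. For a plain network, the global condition of Kim (2025) asks that $C\sum_{k\in B}\widehat{\Phi_1(q_l,\Sigma_l)}(k)=1$. The estimates of Appendix B show that this holds up to $O(l^{-2})$, although $J_l\to0$. That condition tests whether the transferred frequency is in $B$. In (3), what must be in $B$ is its sum with the frequency of the perturbation.

### 4.2 Scale-Invariant Activations

Let $\sigma(z)=a_+z$ for $z\ge0$ and $\sigma(z)=a_-z$ for $z<0$, with $|a_+|\ne|a_-|$. He initialization is $C=2/(a_+^2+a_-^2)$ and $C_b=0$. Without truncation it keeps $J_l$ exactly constant.

**Theorem 3.** *For a plain He-initialized network satisfying (A1)–(A2), there are constants $c,M>0$, and an exponent $\theta_B>0$ depending only on $B$, such that*

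$$
c\,l^{-2}\le J_l\le M\,l^{-\theta_B}.
$$

*For $B=\{-1,0,1\}$, we have $J_l\asymp l^{-(29-\sqrt{201})/16}$.*

The proof is in Appendix C. The last exponent is about $0.926$.

### 4.3 Networks of Finite Width

Effective field theory is an expansion in depth over width. The law of Theorem 2 holds whenever this ratio tends to zero.

**Theorem 4.** *Consider a plain network under the hypotheses of Theorem 2(2). Let $n,L\to\infty$ with $L/n\to0$. Then, in probability,*

$$
\frac Ln\sum_{i=1}^n|\hat Z_i^{(L)}(k)|^2\to\frac{2\,\psi(k)}{\beta(2-\Lambda)}\quad(k\in B^\circ),\qquad 
\frac{L^\theta}n\sum_{i=1}^n|\hat Y_i^{(L)}(k)|^2\to A\psi(k)\quad(k\in B),
$$

*with the constant $A$ of Theorem 2.*

The proof is in Appendix D. Beyond depth $\sqrt n$, the fluctuation of one layer exceeds the $1/l$ drift that produces the exponent, so a layer-by-layer error bound does not suffice.

## 5 Explicit Exponents and Calibration

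### 5.1 Values of the Exponent

Substitution in (4) gives

$$
\psi_1\propto(1,\sqrt2,1),\quad\Lambda_1=2\sqrt2-2;\qquad 
\psi_2\propto(1,\sqrt2,\sqrt7-1,\sqrt2,1),\quad\Lambda_2=\frac{2\sqrt7}{1+2\sqrt2+\sqrt7}.
$$

Thus the lower bound $1-1/\sqrt2$ is attained. Table 1 follows from these values and Theorem 1.

| Dimension | No truncation | Cube, $N=1$ | Cube, $N=2$ | Every box |
|---|---|---|---|---|
| 1 | 0 | 0.2929 | 0.3089 | $[0.292,\,0.334]$ |
| 2 | 0 | 0.4776 | 0.4985 | $[0.477,\,0.530]$ |
| 3 | 0 | 0.6028 | 0.6245 | $[0.602,\,0.656]$ |

*Table 1: The exponent $\theta$ for smooth activations.*

### 5.2 Stability-Criterion Calibration

For $\alpha\ge0$, replace the variances $C_R$ and $C_b$ in layer $l+1$ by

$$
C_R+\frac{\alpha}{l\,g_1(q_*)},\qquad C_b-\frac{\alpha\,g_0(q_*)}{l\,g_1(q_*)},\tag{6}
$$

starting from any layer at which the second expression is positive. This keeps $q_*$ fixed and changes $\chi_\perp$ to $1+\alpha/l$.

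**Corollary 1.** *Suppose the network with schedule (6) satisfies the hypotheses of Theorem 2(2), with (A4) imposed on the limiting variances. Then $l^{(1+\alpha)\theta-\alpha}D_l\to A'\psi$ for some $A'\in(0,\infty)$. In particular, $J_l$ has a finite positive limit if and only if*

$$
\alpha=\frac{2(1-\Lambda)}{\Lambda}.
$$

The naive choice $\alpha=\theta$ is too small, because the added gain also strengthens the frequency coupling. The proof is in Appendix E.

## 6 Conclusion

Spectral truncation changes the critical exponents of a wide neural operator. For smooth activations, the deep spectrum, the decay of gradients and the schedule that corrects this decay are all determined by equation (4). Our statements are asymptotic at a fixed band, and we have not estimated how the depth needed to reach this regime grows with the cutoff. The exact ReLU exponent on larger bands, uniqueness of the stable profile on balls, and the regime $L\asymp n$ are left open.

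## A Proofs for Theorem 1

**Proof of part 1.** Let $\psi$ be a profile with support $S$. Since $(\psi*\psi)(0)>0$, we have $\Lambda>0$ and $0\in S$. By (4), $S$ is *closed*: if $j,k\in S$ and $j+k\in B$, then $j+k\in S$. Thus $T_\psi$ is block diagonal with respect to $S$ and $B\setminus S$. The first block is nonnegative and has the positive eigenvector $\psi$, so its largest eigenvalue is $\Lambda$. This proves the claim about stable profiles.

Symmetrizing the convolution gives

$$
\psi*(k_i\psi)=\tfrac12k_i(\psi*\psi)=\tfrac\Lambda2\,k_i\psi\quad\text{on }B.\tag{7}
$$

As $\psi\ne\delta_0$, the number $\Lambda/2$ is an eigenvalue of $T_\psi$. Since $\langle f,T_\psi f\rangle=\int\check\psi\,|\check f|^2$, the continuous function $\check\psi$ takes the value $\Lambda/2$.

Let $X,X'$ be independent with law $\psi$. By (4),

$$
\Lambda\check\psi(x)-\check\psi(x)^2=\mathbb E\big[-\cos((X+X')\cdot x);\ X+X'\notin B\big].\tag{8}
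$$

The left side has maximum $\Lambda^2/4$, and the right side is at most $1-\Lambda$. Hence $\Lambda\le2\sqrt2-2$. ∎

**Lemma 1.** *The band $\{-N,\dots,N\}$ has a positive log-concave profile $\psi_N$, and $\Lambda_N>4/5$.*

*Proof.* Parametrize positive even probability vectors $y$ by the ratios $r_j=y(j+1)/y(j)$. Consider the compact convex set

$$
1\ge r_0\ge\dots\ge r_{N-1}\ge\tfrac12,
$$

and map $y$ to the normalized restriction of $y*y$ to the band. Convolution preserves log-concavity of sequences without internal zeros (Hoggar, 1974). The new ratios are therefore nonincreasing and, by evenness, at most one. Moreover,

$$
(y*y)(N)=\sum_{j=0}^{N-1}y(j)y(N-j)+y(N)y(0)\ge\tfrac12\sum_{j=0}^{N-1}y(j)y(N-1-j)+y(N)y(1)=\tfrac12(y*y)(N-1).
$$

So the set is invariant, and Brouwer's theorem gives $\psi_N$.

The vector $\psi_N$ is a nonnegative combination of indicators of intervals $[-a,a]$ with $a\le N$. For $k>N$, the convolution of two such indicators is $(a+a'+1-k)_+$. Conditionally on $|X+X'|>N$, the overshoot $Q=|X+X'|-N-1$ is therefore a mixture of laws proportional to $(r-j)_+$ on $j\ge0$, with $1\le r\le N$.

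Such a law has mean $(r-1)/3$ and second moment $r(r-1)/6$. With $h=(N+1)/4$, it follows that $\mathbb EQ^2\le2h\,\mathbb EQ$, that is, $\mathbb E(Q-h)^2\le h^2$. Since $Q-h=|X+X'|-5h$, evaluating (8) at $x=\pi/(5h)$ gives

$$
\frac{\Lambda_N^2}{4(1-\Lambda_N)}\ge\mathbb E\cos\frac{\pi(Q-h)}{5h}\ge1-\frac{\pi^2}{50}>\frac45 .
$$

The left side is increasing in $\Lambda_N$ and equals $4/5$ at $\Lambda_N=4/5$. ∎

From now on $B$ is a box and $\psi=\bigotimes_i\psi_{N_i}$. This is a positive profile with $\Lambda=\prod_i\Lambda_{N_i}$. Let $\mathbb P_k$ be the law of $(X,X')$ given $X+X'=k$. For $f:B\to\mathbb R$, let $\operatorname{Lip}f$ be the maximum of $|f(k+e_i)-f(k)|$ over neighboring points of $B$.

**Lemma 2.** *The two functions*

$$
k\mapsto\mathbb E_k[f(X)+f(X')],\qquad k\mapsto\log\mathbb E_k\,e^{f(X)+f(X')}
$$

*have Lipschitz constant at most $\operatorname{Lip}f$ on $B$. Both inequalities are strict if $f$ is even and nonconstant.*

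*Proof.* We couple $\mathbb P_k$ and $\mathbb P_{k+e_i}$ so that the second pair arises from the first by adding $e_i$ to exactly one member. The coupling will give positive probability to both moves $-e_i\to0$ and $0\to e_i$.

The coordinates are independent under $\mathbb P_k$. We keep all coordinates other than $i$ equal, and those of $X$ all vanish with positive probability. It thus suffices to treat $d=1$ and, by reflection, $0\le k<N$.

Under $\mathbb P_k$, the support of $X$ is $[k-N,N]$. The likelihood ratio of its laws under $\mathbb P_{k+1}$ and $\mathbb P_k$ is proportional to $\psi(k+1-j)/\psi(k-j)$. This ratio vanishes at $j=k-N$ and is nondecreasing by log-concavity. The distribution functions therefore satisfy

$$
F_{k+1}(j)<F_k(j)\qquad(k-N\le j<N).
$$

Let $(X,\tilde X)$ be the quantile coupling, so that $\tilde X\ge X$. By exchangeability of the pair, $k+1-\tilde X$ stochastically dominates $k-X$. Hence the same coupling has $\tilde X\le X+1$. The move $j\to j+1$ of $X$ has probability $F_k(j)-F_{k+1}(j)$, which is positive for $j=-1$ and $j=0$.

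Under this coupling, $f(X)+f(X')$ changes by at most $\operatorname{Lip}f$ in absolute value, which gives both bounds. For even $f$, the two distinguished moves produce opposite changes. If $\operatorname{Lip}f>0$, the change is therefore neither almost surely $\operatorname{Lip}f$ nor almost surely $-\operatorname{Lip}f$. This gives strictness. ∎

The next lemma uses the sign change of the translation mode (7) to detect an instability, in the spirit of Sompolinsky et al. (1988).

**Lemma 3.** *On a box, every stable profile is positive.*

*Proof.* Let $\phi$ be a profile with eigenvalue $\lambda$ and support $S\ne B$. Since $S$ is closed and symmetric, some unit vector $e_i$ is not in $S$. Put $S_+=\{k\in S:k_i\ge0\}$.

The translate $S_+-e_i$ lies in $B$. It is disjoint from $S$, since $k,k-e_i\in S$ would force $e_i\in S$. Thus $T_+=(\phi(k-j))_{k,j\in S_+}$ is a principal submatrix of the block of $T_\phi$ on $B\setminus S$. It suffices to show that $T_+$ has an eigenvalue above $\lambda/2$.

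If $S_+=S$, then $\lambda$ is such an eigenvalue. Otherwise $f=k_i\phi$ is nonnegative and nonzero on $S_+$. Dropping the negative terms in (7) gives $T_+f\ge\frac\lambda2f$, so $f$ has Rayleigh quotient at least $\lambda/2$. But $f$ is not an eigenvector, because $f(0)=0<(T_+f)(0)$. The largest eigenvalue therefore exceeds $\lambda/2$. ∎

**Proof of parts 2 and 3.** By Lemma 3, any stable profile has the form $\psi e^f$ with $f$ even. If its eigenvalue is $\lambda$, equation (4) becomes

$$
\lambda e^{f(k)}=\Lambda\,\mathbb E_k\,e^{f(X)+f(X')}.
$$

Lemma 2 forces $f$ to be constant. With Lemma 1 and part 1, this proves part 2.

If $\psi f\perp\psi$ is an eigenvector of $T_\psi$ with eigenvalue $\mu$, then $f$ is nonconstant and $\mathbb E_k[f(X)+f(X')]=(2\mu/\Lambda)f(k)$. Lemma 2 gives part 3. ∎

## B Proofs for Theorem 2

Below, $c,M>0$ and $\kappa\in(0,1)$ denote constants independent of $l$ that may change between occurrences. Asymptotic estimates are for all sufficiently large $l$.

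**Lemma 4.** *If $\sigma$ is sigmoidal, then $K_l\to q_*\delta_0$ in $\ell^1$.*

*Proof.* The function $|\sigma(z)|$ is nondecreasing in $|z|$, and $\sigma(z)/z$ is nonincreasing in $|z|$. Hence $V$ is nondecreasing and $V(q)/q$ is strictly decreasing. Since $C_b\le q_{l+1}\le V(q_l)$, we obtain $\limsup q_l\le q_*$.

Define

$$
f_q(\rho)=\frac{\gamma q\rho+C\Phi_0(q,q\rho)+C_b}{V(q)}.
$$

This is a probability generating function, and $f_q'(1)\le1$ exactly when $C(qg_1(q)-g_0(q))\le C_b$. Equality holds at $q_*$. For $U\sim N(0,q)$,

$$
(qg_1-g_0)'(q)=\mathbb E\big[\sigma''(U)\,(U\sigma'(U)-\sigma(U))\big]\ge0,
$$

because both factors are odd and are nonpositive for $U>0$. Thus $f'_{q_l}(1)\le1+o(1)$.

For $j\ge2$ and $|\rho|\le1$, we have $1-\rho^j\le j(1-\rho)-(1-\rho)^2$. The coefficients of $f_q$ of degree at least two have total mass $1-f_q(0)-f_q'(0)$, which is positive and continuous in $q$. Put $s_l=1-K_l(0)/q_l=\int(1-\Sigma_l/q_l)$. Using $q_{l+1}\le V(q_l)$ and Jensen's inequality,

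$$
s_{l+1}\le\int\big(1-f_{q_l}(\Sigma_l/q_l)\big)\le s_l-cs_l^2+o(1).
$$

Hence $s_l\to0$. Then $K_{l+1}(0)=V(q_l)-o(1)$, so $q_{l+1}=V(q_l)-o(1)$. It follows that $\liminf q_l$ is a fixed point of $V$, and therefore equals $q_*$. ∎

**Step 1: reduction to a quadratic recursion.** By (A3), $\sigma$ is not a polynomial, so $\Phi_0(q,\cdot)$ has infinitely many positive coefficients. The support of $K_1$ is symmetric, contains $0$, and generates $\mathbb Z^d$. Consequently $K_l>0$ on $B$ for all $l\ge2$.

Write

$$
t_l=K_l(0),\quad P_l=K_l-t_l\delta_0,\quad p_l=K_l1_{B^\circ},\quad m_l=|p_l|,\quad\omega_l=|P_l|-m_l,\quad\Delta_l=q_l-q_*.
$$

Expanding $\Phi_j(q_l,\cdot)$ at $t_l$ gives, for $j=0,1$,

$$
\widehat{\Phi_j(q_l,\Sigma_l)}=\Phi_j(q_l,t_l)\delta_0+\Phi_{j+1}(q_l,t_l)P_l+\tfrac12\Phi_{j+2}(q_l,t_l)P_l*P_l+r_{j,l}.\tag{9}
$$

All Taylor coefficients are nonnegative, so $r_{j,l}\ge0$. Taylor's formula at $x=0$ then gives $|r_{j,l}|=O(|P_l|^3)$.

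Since $\gamma+C_Wg_1(q_*)<1$ and $|\chi_\parallel|<1$, equations (2) and (9) imply

$$
\omega_{l+1}\le\kappa\omega_l+O(m_l^2),\qquad|\Delta_{l+1}|\le\kappa|\Delta_l|+O(\omega_l+m_l^2),\qquad m_{l+1}\ge(1-o(1))m_l.
$$

Dividing the first two inequalities by $m_{l+1}^2$ shows in turn that $\omega_l=O(m_l^2)$ and $\Delta_l=O(m_l^2)$. Therefore

$$
a_l:=\gamma+C\Phi_1(q_l,t_l)=1-\beta m_l+O(m_l^2),\qquad\beta_l:=C\Phi_2(q_l,t_l)=\beta+O(m_l),
$$

and on $B^\circ$,

$$
p_{l+1}=a_lp_l+\tfrac12\beta_l\,p_l*p_l+r_l,\qquad0\le r_l=O(m_l^3).\tag{10}
$$

Let $\lambda_l=|(p_l*p_l)1_{B^\circ}|/m_l^2\in[0,1]$. Summing (10) gives

$$
\frac1{m_{l+1}}=\frac1{m_l}+\beta\Big(1-\frac{\lambda_l}2\Big)+o(1).\tag{11}
$$

In particular, $m_l\asymp1/l$.

**Step 2: the shape converges.** On the unit sphere of even vectors on $B^\circ$, define $E(v)=\frac13\langle v*v,v\rangle$. Its spherical gradient is $\nabla E(v)=(v*v)1_{B^\circ}-3E(v)v$. By (10), the vectors $v_l=p_l/\|p_l\|$ satisfy

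$$
v_{l+1}=v_l+\eta_l\nabla E(v_l)+O(l^{-2}),\qquad\eta_l=\frac{\beta_l\|p_l\|}{2a_l}\asymp\frac1l.
$$

With $\Gamma_l=\|\nabla E(v_l)\|$, this gives $E(v_{l+1})\ge E(v_l)+\eta_l\Gamma_l^2-Ml^{-2}$. Hence $E(v_l)$ has a limit $E_\infty$.

We adapt the standard Łojasiewicz argument (Absil et al., 2005). Put $U_l=E_\infty-E(v_l)+(M+1)\sum_{j\ge l}j^{-2}$. Then

$$
U_l-U_{l+1}\ge\frac cl\big(\Gamma_l+l^{-1/2}\big)^2,
$$

so $U_l$ decreases strictly to zero. The gradient inequality for real analytic functions (Łojasiewicz, 1965), together with compactness, gives $\rho\in[\frac12,1)$ such that $|E-E_\infty|^\rho=O(\|\nabla E\|)$ near the level set $\{E=E_\infty\}$. Thus $U_l^\rho=O(\Gamma_l+l^{-1/2})$. By concavity,

$$
U_l^{1-\rho}-U_{l+1}^{1-\rho}\ge(1-\rho)U_l^{-\rho}(U_l-U_{l+1})\ge c\,\Gamma_l/l.
$$

It follows that $\sum\eta_l\Gamma_l<\infty$, so $v_l$ converges to some $v\ge0$. Since $\sum\eta_l=\infty$, we have $\nabla E(v)=0$. That is, $v*v=\lambda v$ on $B^\circ$ for some $\lambda\ge0$.

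Choose $\tau>0$ with $\tau^2+\lambda\tau=1$. Since $(v*v)(0)=1$,

$$
(v+\tau\delta_0)*(v+\tau\delta_0)=(\lambda+2\tau)(v+\tau\delta_0)\quad\text{on }B.
$$

Normalizing $v+\tau\delta_0$ gives a profile $\psi$. Moreover, $\lambda_l\to(\Lambda-2\psi(0))/(1-\psi(0))$, so (11) yields

$$
y_l:=\beta\,l\,p_l\longrightarrow y_*:=\frac2{2-\Lambda}\,\psi1_{B^\circ}.\tag{12}
$$

**Step 3: the limit is stable.** Suppose it is not, and let $O=B\setminus\operatorname{supp}\psi$. Then the matrix $(v(k-j))_{k,j\in O}$ has largest eigenvalue $\nu>\lambda/2$, with a nonnegative eigenvector $f$.

For $k\in O$, keep in $v_l*v_l$ only the terms with one frequency in $O$ and the other in $\operatorname{supp}v$. This gives

$$
(v_l*v_l)(k)\ge(2-o(1))\sum_{j\in O}v(k-j)v_l(j).
$$

Because the remainder in (10) is nonnegative,

$$
\langle f,v_{l+1}\rangle\ge\frac{1+\eta_l(2\nu-o(1))}{1+\eta_l(\lambda+o(1))}\,\langle f,v_l\rangle\ge\langle f,v_l\rangle>0.
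$$

This contradicts $\langle f,v_l\rangle\to\langle f,v\rangle=0$.

**Step 4: the susceptibility.** Put $\bar D_l=D_l1_B$ and $\bar\omega_l=|D_l|-|\bar D_l|$. We have $\bar D_l>0$ on $B$ for every $l$, since $\Phi_1(q_l,t_l)>0$. Equations (3) and (9) give

$$
\bar\omega_{l+1}\le\kappa\bar\omega_l+O(|\bar D_l|/l),\qquad\bar D_{l+1}\ge a_l\bar D_l+\beta_l(p_l*\bar D_l)1_B.\tag{13}
$$

Hence $\bar\omega_l=O(|\bar D_l|/l)$. Using (3) and (9) again,

$$
\bar D_{l+1}=\Big(I-\frac{H[y_l]}l\Big)\bar D_l+O(l^{-2}|\bar D_l|),\qquad H[y]f:=\Big(\sum_ky(k)\Big)f-(y*f)1_B.\tag{14}
$$

By (12),

$$
H[y_l]\to H:=\frac2{2-\Lambda}(I-T_\psi).
$$

Theorem 1(1) shows that the smallest eigenvalue of the symmetric matrix $H$ is $\theta$. Therefore $\|\bar D_{l+1}\|\le(1-(\theta-o(1))/l)\|\bar D_l\|$.

For the reverse bound, (12) gives the coordinatewise inequality $a_l\psi+\beta_lp_l*\psi\ge(1-(\theta+o(1))/l)\psi$ on $B$. Pairing (13) with $\psi$ yields

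$$
\langle\psi,\bar D_{l+1}\rangle\ge\big(1-(\theta+o(1))/l\big)\langle\psi,\bar D_l\rangle .
$$

Multiplying these bounds over $l$ proves part 1.

**Step 5: sharp asymptotics on a box.** By Step 3, $\psi$ is the profile of Theorem 1(2). Equation (10) reads

$$
y_{l+1}=y_l+\frac{F(y_l)}l+O(l^{-2}),\qquad F(y)=\Big(1-\sum y\Big)y+\tfrac12(y*y)1_{B^\circ},
$$

and $F(y_*)=0$. Let $H^\circ$ be the principal submatrix of $H$ on $B^\circ$. Then

$$
F'(y_*)h=(I-H^\circ)h-\Big(\sum h\Big)y_*,\qquad H^\circ y_*=(2-|y_*|)y_*,\qquad F'(y_*)y_*=-y_*.
$$

The other eigenvalues of $F'(y_*)$ are those of $I-H^\circ$ on $y_*^\perp$.

Since $y_*>0$ and the off-diagonal entries of $H^\circ$ are nonpositive, $y_*$ belongs to the smallest eigenvalue of $H^\circ$. On even vectors, Theorem 1(3) says that the second smallest eigenvalue of $H$ exceeds $1$. By Cauchy interlacing, so does every eigenvalue of $H^\circ$ on the even part of $y_*^\perp$. On odd vectors, $F'(y_*)=I-H$, which is negative semidefinite by Theorem 1(3). We have shown:

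$$
\text{the eigenvalues of }F'(y_*)\text{ are negative on even vectors and nonpositive on odd vectors.}\tag{15}
$$

By Lyapunov's theorem, there is an inner product on the even vectors with $\langle F'(y_*)h,h\rangle_*\le-c\|h\|_*^2$. Hence

$$
\|y_{l+1}-y_*\|_*\le(1-c/l)\|y_l-y_*\|_*+O(l^{-2}),
$$

and $y_l=y_*+O(l^{-\varepsilon})$ for some $\varepsilon\in(0,1)$. By (14), $G_l=l^\theta\bar D_l$ satisfies

$$
G_{l+1}=\Big(I-\frac{H-\theta}l\Big)G_l+O(l^{-1-\varepsilon}|G_l|).
$$

Positivity gives $|G_l|\asymp\langle\psi,G_l\rangle$. Thus $\langle\psi,G_{l+1}\rangle=(1+O(l^{-1-\varepsilon}))\langle\psi,G_l\rangle$, and this quantity has a finite positive limit. Since $H-\theta$ is positive definite on $\psi^\perp$, the orthogonal component of $G_l$ tends to zero. This proves part 2. ∎

## C Proofs for Theorem 3

Write $\Sigma_l=q_l\cos\varphi_l$ with $\varphi_l\in[0,\pi]$, and let $s=(a_+-a_-)^2/(a_+^2+a_-^2)\in(0,2)$. The arc-cosine formulas (Cho and Saul, 2009) give

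$$
C\Phi_0=q_l\Big(\cos\varphi_l+\frac s\pi(\sin\varphi_l-\varphi_l\cos\varphi_l)\Big),\qquad C\Phi_1=1-\frac s\pi\varphi_l.
$$

In this appendix, put $m_l=1-K_l(0)/q_l$. It stays positive because $C\Phi_1(q,0)=1-s/2>0$. The function $(1-\cos\varphi_l)/m_l$ is a convex combination of the functions $1-\cos(k\cdot x)$, $k\in B^\circ$. In particular, it has mean $1$ and is at most $2$.

On $[0,\pi]$ we have $\sin\varphi-\varphi\cos\varphi\asymp(1-\cos\varphi)^{3/2}$. Hence (2) gives

$$
K_{l+1}(0)-K_l(0)\asymp s\,q_lm_l^{3/2},\qquad0\le q_l-q_{l+1}=O(s\,q_lm_l^{3/2}).
$$

Thus $m_l\to0$, and eventually $m_l-m_{l+1}\asymp s\,m_l^{3/2}$. It follows that $s\sqrt{m_l}\asymp1/l$ for large $l$, with constants depending only on $B$. Also, $q_l$ has a positive limit.

Equation (3) is $D_{l+1}=(I-Q_l)D_l$, where $Q_l=\frac s\pi(\hat\varphi_l(k-j))_{k,j\in B}$. The matrix $I-Q_l$ has nonnegative entries and positive diagonal. We have

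$$
\langle f,Q_lf\rangle=\frac s\pi\int\varphi_l|\check f|^2,\qquad\varphi_l\asymp\sqrt{1-\cos\varphi_l}.
$$

Each of the finitely many forms $\int\sqrt{1-\cos(k\cdot x)}\,|\check f|^2$, $k\in B^\circ$, is positive definite. By concavity of the square root, the eigenvalues of $Q_l$ therefore lie between $\theta_B/l$ and $O(1/l)$ for large $l$, with $\theta_B>0$ depending only on $B$. This proves the upper bound.

Differentiating $\Phi_0(q_l,\Sigma_l(x))$ in $x_i$ gives

$$
k_iK_{l+1}=(I-Q_l)(k_iK_l).\tag{16}
$$

Since $I-Q_l$ is nonnegative, the bound $|k_i|K_l(k)\le MD_l(k)$ propagates from $l=1$ to every $l$. Hence $J_l\ge c\,q_lm_l\ge c\,l^{-2}$.

For $B=\{-1,0,1\}$, we have $\varphi_l(x)=2\sqrt{m_l}\,|\sin(x/2)|+O(l^{-3})$. Therefore

$$
Q_l=\eta_lQ+O(l^{-3}),\qquad Q_{kj}=\frac1{1-4(k-j)^2},\qquad\eta_l\asymp1/l.
$$

The odd eigenvalue of $Q$ is $16/15$, and its even eigenvalues are $(29\pm\sqrt{201})/30$. Equation (16) and $K_l(1)\asymp l^{-2}$ give $\sum_{j<l}\eta_j=\frac{15}8\log l+O(1)$. The smallest eigenvalue of $Q$ has a positive eigenvector. Pairing $D_l$ with it gives

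$$
J_l\asymp\exp\Big(-\frac{29-\sqrt{201}}{30}\sum_{j<l}\eta_j\Big)\asymp l^{-(29-\sqrt{201})/16}.\qquad∎
$$

## D Proofs for Theorem 4

**Step 1: a finite-dimensional Markov chain.** Conditionally on the earlier layers, the pairs $(Z_i^{(l)},Y_i^{(l)})$ are independent copies of a stationary centered Gaussian pair $(Z,Y)$. In this appendix, $K_l$, $X_l$ and $D_l$ denote its random spectra

$$
\mathbb E|\hat Z(k)|^2,\qquad\mathbb E\,\hat Y(k)\overline{\hat Z(k)},\qquad\mathbb E|\hat Y(k)|^2.
$$

Initially $X_1=0$. With $f=\sigma(Z)$ and $g=\sigma'(Z)Y$, assumption (A1) shows that the next state is the average of $n$ independent copies of

$$
\big(C|\hat f|^2+C_b\delta_0,\ \ C\hat g\overline{\hat f},\ \ C|\hat g|^2\big)1_B,
$$

where moduli are taken at each frequency.

We drop the index $l$, mark the next state by a prime, and write $\mathbb E$ for the one-step conditional expectation. Define $q,\Delta,p,m$ as in Appendix B, and put $h=X1_{B^\circ}$ and $\zeta=\check X(0)$. Gaussian integration by parts gives

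$$
\begin{aligned}
\mathbb E[g(x)f(0)]&=\zeta\,\mathbb E[\sigma''(Z(x))\sigma(Z(0))]+\check X(x)\,\Phi_1(q,\Sigma(x)),\\
\mathbb E[g(x)g(0)]&=\check D(x)\,\Phi_1(q,\Sigma(x))+O(\zeta^2+|h|^2),
\end{aligned}\tag{17}
$$

where we used $\check X=\zeta+\check h-\check h(0)$.

When $X=0$, the conditional mean of the next state is given by (2), (3) and $X'=0$. The mean is continuous in the state, and the conditional variances are locally uniformly $O(1/n)$. By induction, the state at any fixed layer converges in probability to its infinite-width value.

**Step 2: one-step estimates.** Put $\chi(q)=Cg_1(q)$ and $\varrho=\Delta^2+m^2$. Near the fixed point,

$$
C\Phi_1(q,\Sigma)=\chi(q)-\beta(m-\check p)+O(\varrho),\qquad
C\,\mathbb E[\sigma''(Z(x))\sigma(Z(0))]=V'(q)-\chi(q)+O(m).
$$

Also $C\Phi_1(q,\Sigma)=\chi(q)+O(m)$. Substitute these expressions in (17), and use (9). With all convolutions restricted to the relevant index sets, we obtain

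$$
\begin{aligned}
\mathbb E\Delta'&=\chi_\parallel\Delta+O(\varrho),\\
\mathbb E\zeta'&=(\chi_\parallel+O(|\Delta|+m))\zeta+O(m|h|),\\
\mathbb Ep'&=\chi(q)p+\beta(\tfrac12p*p-mp)+O(\varrho m),\\
\mathbb Eh'&=\chi(q)h+\beta\big(p*h-mh-(\textstyle\sum h)p\big)+O(\varrho|h|+m|\zeta|),\\
\mathbb ED'&=\chi(q)D+\beta(p*D-mD)+O(\varrho|D|+\zeta^2+|h|^2).
\end{aligned}\tag{18}
$$

For the fluctuations, note that $|\hat f(k)|\le\|\sigma'\|_\infty\|Z-\hat Z(0)\|_{L^2}$ for $k\ne0$, and $|\hat g(k)|\le\|\sigma'\|_\infty\|Y\|_{L^2}$ for all $k$. All moments of $\hat f(0)$ are bounded. By independence of the channels, the centered $L^4$ norms of the five variables in (18) are $O(n^{-1/2})$ times, respectively,

$$
1,\qquad|D|^{1/2},\qquad m,\qquad(m|D|)^{1/2},\qquad|D|.\tag{19}
$$

**Step 3: removing the fluctuating gain.** The factor $\chi(q)$ in (18) contains a term linear in $\Delta$. To cancel it, set

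$$
w=1+\frac{Cg_1'(q_*)}{1-\chi_\parallel}\,\Delta,\qquad\text{so that}\qquad\chi(q)\,\mathbb Ew'=w+O(\varrho).
$$

Define

$$
y=w\beta lp,\qquad\xi=w\,l^{(1+\theta)/2}h,\qquad G=w\,l^\theta D,\qquad z=l^{\theta/2}\zeta,
$$

$$
\mathcal E_l=\Delta^2+\|y-y_*\|_*^2+\|G-A\psi\|^2,\qquad\epsilon_l=\Delta^2+z^2+l^{-2}+n^{-1}.
$$

Fix a small $r>0$ and a large $l_0$. Let $\tau$ be the first $l\ge l_0$ with $\mathcal E_l>r$. All constants below are independent of $l_0$, $l$ and $n$.

For $l_0\le l<\tau$, we have $m\asymp1/l$ and $|D|\asymp l^{-\theta}$. The variables $\xi$ and $z$ are then bounded, because $|X(k)|^2\le K(k)D(k)$. By (19), each rescaled variable has conditional variance $O(1/n)$, and covariances with $w'$ contribute $O(1/n)$ to its mean. Thus (18) gives

$$
\begin{aligned}
\mathbb Ey'&=y+l^{-1}F(y)+O(\epsilon_l),\\
\mathbb E\xi'&=\xi+l^{-1}\big(F'(y)-\tfrac{1-\theta}2\big)\xi+O(\epsilon_l+|z|\,l^{-1/2}),\\
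\mathbb EG'&=G-l^{-1}(H[y]-\theta)G+O(\epsilon_l+\|\xi\|^2/l),
\end{aligned}
$$

where $F'$ is still the derivative of $F$.

By (15) and $\theta<1$, all eigenvalues of $F'(y_*)-\frac{1-\theta}2$ are negative. Choose a Lyapunov norm $\|\cdot\|_\diamond$ for this matrix. The matrix $I-(H-\theta)/l$ has norm one and fixes $\psi$. For small $r$ and large $l_0$, we conclude that

$$
\begin{aligned}
\mathbb E[\Delta'^2+z'^2]&\le\kappa(\Delta^2+z^2)+O(l^{-2}+n^{-1}),\\
\mathbb E\|y'-y_*\|_*^2&\le(1-c/l)\|y-y_*\|_*^2+O(\epsilon_l),\\
\mathbb E\|\xi'\|_\diamond^2&\le(1-c/l)\|\xi\|_\diamond^2+O(\epsilon_l),\\
\mathbb E\|G'-A\psi\|^2&\le\|G-A\psi\|^2+O\big(\epsilon_l+(\|y-y_*\|+\|\xi\|^2)/l\big).
\end{aligned}\tag{20}
$$

In the third line we used $|z|\,\|\xi\|\,l^{-1/2}\le\eta\|\xi\|^2/l+z^2/\eta$ with a small fixed $\eta$.

**Step 4: summation.** Decrease the exponent $\varepsilon$ of Appendix B so that $\varepsilon<c$. By Step 1 and Appendix B, there are numbers $\iota(l_0)\to0$ with the following property. For each large $l_0$, the event $\Omega$ that at layer $l_0$

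$$
\Delta^2+z^2\le l_0^{-2},\qquad\|y-y_*\|^2+\|\xi\|^2\le l_0^{-\varepsilon},\qquad\mathcal E_{l_0}\le\iota(l_0)
$$

has probability tending to one as $n\to\infty$.

Write $[\,\cdot\,]_l$ for the unconditional expectation of a quantity at layer $l$, restricted to $\Omega\cap\{\tau\ge l\}$. The event $\{\tau\ge l+1\}$ is determined by the states up to layer $l$. Iterating the first three lines of (20) therefore gives

$$
[\epsilon_l]_l=O(l^{-2}+n^{-1}),\qquad\big[\|y-y_*\|^2+\|\xi\|^2\big]_l=O(l^{-\varepsilon}+l/n).
$$

Now sum the increments of $\mathcal E_l$ up to $L\wedge\tau$, using (20) and the Cauchy–Schwarz inequality. For $l_0\le L\le n$, the unconditional expectation satisfies

$$
\mathbb E[\mathcal E_{L\wedge\tau};\Omega]\le\iota(l_0)+O\big(l_0^{-\varepsilon/2}+\sqrt{L/n}\big).
$$

For $0<r'\le r$, the event $\mathcal E_L>r'$ implies $\mathcal E_{L\wedge\tau}>r'$. Apply Markov's inequality, let $n,L\to\infty$ with $L/n\to0$, and then let $l_0\to\infty$. This shows that $\mathcal E_L\to0$ in probability.

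Finally, the channel averages in Theorem 4 equal $K_L(k)$ and $D_L(k)$ times normalized chi-square variables with at least $n$ degrees of freedom. These factors tend to one in probability. ∎

## E Derivation of Corollary 1

We list the changes to Appendix B.

In the sigmoidal case, the layer-dependent variance maps $V_l$ are nondecreasing, fix $q_*$, and have $V_l(q)/q$ decreasing. Hence $q_l\le\max(q_1,q_*)$. The schedule then changes (2) by $O(1/l)$ in $\ell^1$, and every inequality in the proof of Lemma 4 tolerates an $o(1)$ error.

In Step 1, the bounds on $\omega_l$ and $\Delta_l$ are unchanged, because $V_l(q_*)=q_*$. Now

$$
a_l=1+\alpha/l-\beta m_l+O(m_l^2+m_l/l),\qquad\beta_l=\beta+O(m_l+1/l),
$$

and (11) becomes

$$
\frac{1+\alpha/l}{m_{l+1}}=\frac1{m_l}+\beta\Big(1-\frac{\lambda_l}2\Big)+o(1).
$$

Multiplying by $\prod_{j<l}(1+\alpha/j)\sim c\,l^\alpha$ and summing gives $m_l\asymp1/l$. Steps 2 and 3 then apply as written, except that the limit in (12) is $(1+\alpha)y_*$.

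In Step 5, $F(y)$ is replaced by $F(y)+\alpha y=(1+\alpha)^2F(y/(1+\alpha))$. Its derivative at the new limit is $(1+\alpha)F'(y_*)$, so the convergence again has a polynomial rate.

In (14), $H[y_l]$ is replaced by $H[y_l]-\alpha$, which converges at that rate to $(1+\alpha)H-\alpha$. This matrix has the simple smallest eigenvalue $(1+\alpha)\theta-\alpha$, with eigenvector $\psi$. The end of Step 5 gives the stated limit. The exponent vanishes exactly when $\alpha=\theta/(1-\theta)=2(1-\Lambda)/\Lambda$. ∎
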